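# Automatic Link Selection Without a Controller: Optimal Exponents for Recovery from Arbitrary States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-channel multiple access with unknown link failure probabilities and no controller. A user sees only whether its own transmissions succeed, so it cannot tell a collision from a link failure. The users have distinct indices and aligned slots, and they know the network size, the utility function and a window length $T$. The goal is near-optimal utility over any $T$ slots with fixed link statistics, whatever the users' memories contain when those slots begin. For every concave, nondecreasing, Lipschitz utility, we give a protocol whose utility gap is $\tilde O(T^{-2/5})$, where $\tilde O$ hides factors polynomial in the network size and $\log T$. The exponent is optimal: with two or more users and the sum-throughput utility, every protocol has gap $\Omega(T^{-2/5})$. If the users can read a shared clock, a variant of the protocol has gap $\tilde O(T^{-1/2})$, which is the optimal exponent for a central controller. The hidden factors are large and are not optimized.

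## I. Introduction

We study $n$ users that share $m$ channels in slotted time. In each slot, a user is silent or transmits on one channel. Link $e=(i,j)$ has a state $S_e(t)\in\{0,1\}$ with unknown mean $q_e\in[0,1]$, independent across links and slots. Set $X_i(t)=1$ if user $i$ is the only transmitter on some channel $j$ in slot $t$ and $S_{i,j}(t)=1$. Set $X_i(t)=0$ otherwise. User $i$ observes $X_i(t)$ and nothing else. The objective is a concave utility $\phi$ of the time average of $\boldsymbol X(t)$.

Wijewardena, Neely and Luo [1] treat this problem when a controller assigns the channels and sees every outcome. Their algorithm is *adaptive*: it comes within $O(\sqrt{\log T/T})$ of the optimal utility on any window of $T$ slots with fixed $\boldsymbol q$. Their proof needs nothing from the past except that the controller's variables lie in their allowed ranges. It therefore shows recovery from an arbitrary state, in the spirit of self-stabilization [2].

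We ask for the same guarantee without the controller. At the start of a window, the users may disagree about the links, the schedule and the time. They can repair this only by transmitting, which costs throughput. Moreover, a user that sees only failures does not know whether its links are dead or another user is blocking them.

### A. Related work

Channel access without a controller is studied as the multi-player bandit problem [3]. Deliberate collisions can carry messages [4]. When collisions are observable, this gives small regret for user-dependent means [5] and for nonlinear rewards [6].

When only successes are observable, near-optimal assignments are known for means common to all users [7], [8]. Gan [9] obtains square-root regret in this setting for adversarial rewards. For user-dependent means, [7] reaches an approximate equilibrium rather than the optimum. These protocols start together from a clean state. Fan et al. [10] allow arrivals and departures without a shared clock, but use observable collisions and fixed common means. Self-stabilizing TDMA [11] recovers from arbitrary states, but its nodes exchange packets and do not learn link qualities.

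To our knowledge, the optimal rate of recovery from arbitrary states with success-only feedback was not known. Table I compares the settings.

**Table I. Closest earlier work.**

| Work | Feedback | Links | Objective | Start |
|---|---|---|---|---|
| [1] | Central controller | User-dependent | Concave | Any state |
| [5] | Collisions observed | User-dependent | Sum | Synchronized |
| [8], [9] | Own successes | Common | Sum | Synchronized |
| [10] | Collisions observed | Common | Sum | Any arrival times |
| This paper | Own successes | User-dependent | Concave | Any states |

We borrow several tools. That a success certifies the absence of a collision is used in [7], [8]. Our signaling patterns are optical orthogonal codes [12] built from Sidon sets [13]. Exploration through a logarithmic barrier follows [14], and expiring permissions to transmit are leases [15]. The lower bound combines the rendezvous count of birthday protocols [16] with the observation that a low-regret policy rarely tries a bad arm [17].

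### B. Our contributions

Under the assumptions of Section I-C, we prove the following.

1. **Recovery without a clock.** One protocol has gap $\tilde O(T^{-2/5})$ from arbitrary states (Theorem 1). It needs no lower bound on the $q_e$, no shared randomness and no relation between $n$ and $m$.
2. **A matching lower bound.** Without a shared clock, every protocol has gap at least $T^{-2/5}/16$ for sum throughput and $n\ge2$ (Theorem 2). The only fault used is that one user skips ahead in its own execution.
3. **Recovery with a shared clock.** The gap improves to $\tilde O(T^{-1/2})$ (Theorem 1). Users that start together and suffer no faults have such a clock. Hence adaptation to changing links alone needs no controller to attain the exponent of [1].

### C. Notation and assumptions

We write $[a]=\{1,\dots,a\}$ and $[x]_+=\max\{x,0\}$.

**A1.** The function $\phi:[0,1]^n\to\mathbb R$ is concave, and $\phi(\boldsymbol x)-\phi(\boldsymbol x')\le B\sum_i[x_i-x_i']_+$ for some $B>0$. Thus $\phi$ is nondecreasing and Lipschitz.

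**A2.** Each user knows its index, $n$, $m$, $\phi$, $B$ and $T$. Slot boundaries and channel labels are common. All users run the protocol, without further faults, throughout the window.

## II. Problem Setup

A protocol gives each user a randomized state machine. In each slot, the machine chooses an action from its state and fresh private randomness, and then updates its state using $X_i(t)$. With a *shared clock*, it may also read $t$. Without one, it can count slots only in its own state.

Let $\mathcal P$ be the set of nonnegative $n\times m$ matrices whose row and column sums are at most one. Define
$$x_i(\boldsymbol q,\boldsymbol P)=\sum_jq_{i,j}P_{i,j},\qquad \phi^{\rm opt}=\max_{\boldsymbol P\in\mathcal P}\phi(\boldsymbol x(\boldsymbol q,\boldsymbol P)).$$
This is the optimal utility of a controller that knows $\boldsymbol q$ [1, Section II]. The gap of a protocol is
$$\mathrm{Gap}(T)=\sup\left[\phi^{\rm opt}-\phi\left(\mathbb E\left\{\frac1T\sum_{t=T_0}^{T_0+T-1}\boldsymbol X(t)\right\}\right)\right].$$
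The supremum is over $T_0$, the matrix $\boldsymbol q$ in force during the window, and the states of all users at time $T_0$.

## III. Intuition Behind the Algorithm

Suppose the target gap is $\epsilon$. A user that sees only failures may have dead links, so it can transmit in only an $\epsilon$ fraction of the slots. A user with a link of quality $\delta$ can afford to be silent in only an $\epsilon/\delta$ fraction.

Now let the second user block a perfect link of the first. The blocked user needs about $\delta/\epsilon^2$ slots to hit a silent slot. The blocking user needs about $1/(\epsilon\delta)$ slots to lose a success to a collision. At $\delta=\sqrt\epsilon$, both times equal $\epsilon^{-3/2}$. Setting $\epsilon^{-3/2}=\epsilon T$ gives $\epsilon=T^{-2/5}$.

The protocol shows that nothing worse can happen. It rests on three ideas.

- **Signals that stray traffic cannot imitate.** A signal occupies a position in every other frame. All other traffic moves into a free position only with small probability. Hence the repeated pattern "success, then failure one frame later" identifies a signal, whatever the users believe.
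- **Patience measured in successes.** A user raises an alarm when it has had many successes without verifying the other users. No user needs to know its link qualities to do this.
- **Asymmetric estimation.** Collisions only remove successes. Evidence that a link is better than its estimate is therefore trusted at once, while estimates are lowered cautiously. Each estimate then changes only $O(\log T)$ times.

## IV. Distributed Adaptive MAC Algorithm

Let $T\ge2$ and $\kappa=\lceil c(n+m)^2\ln T\rceil$, where $c$ is a sufficiently large absolute constant. Put $\Lambda=\kappa^3\lceil T^{1/5}\rceil$ without a shared clock, and $\Lambda=\kappa^3$ with one. Define
$$\epsilon=\sqrt{\Lambda/T},\quad \beta=\kappa^8\epsilon,\quad F=\lceil\kappa^{10}/\epsilon\rceil,\quad g=\kappa^7,\quad C=\kappa^{40}\epsilon T .$$
We assume $\kappa^{40}\epsilon\le1$, since otherwise Theorem 1 holds for any protocol. Then $\kappa,F\le T$, and
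$$F\Lambda\le2\kappa^{10}\epsilon T,\qquad \Lambda^{-2}\le\epsilon\ \text{ without a shared clock}.\tag{1}$$

### A. Tables and schedules

Each user counts slots modulo $2F$. This divides its time into **cycles** of two **frames**, each of $F$ slots. The **position** of slot $t$ is $t\bmod F$. The **phase** $\theta_k\in\mathbb Z_F$ of user $k$ is the position at which its frames begin. A user knows positions only relative to its own phase. As a unit of time, a cycle means $2F$ slots.

Each user holds a **table** $W=(\boldsymbol\vartheta,\hat{\boldsymbol q})$, where $\boldsymbol\vartheta\in\mathbb Z_F^n$, $\vartheta_1=0$ and $\hat q_e\in\{1/T,2/T,\dots,1\}$. User $k$ reads it as giving user $l$ the phase $\theta_k+\vartheta_l-\vartheta_k$. The **block** of $l$ is the arc of $g$ positions starting at that phase.

The **true table** has $\vartheta_l=\theta_l-\theta_1$, and its row $l$ of estimates is row $l$ of the table held by user $l$. With a shared clock, every counter equals $t\bmod 2F$ and $\boldsymbol\vartheta$ is fixed at zero.

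A table determines the **plan**
$$\boldsymbol P=\arg\max_{\boldsymbol P'\in\mathcal P}\Big[\phi(\boldsymbol x(\hat{\boldsymbol q},\boldsymbol P'))+B\beta\sum_e\ln P'_e\Big].\tag{2}$$
By the Birkhoff–von Neumann and Carathéodory theorems, $\boldsymbol P$ is a convex combination of at most $nm+1$ partial matchings. Fix a rule for choosing one such combination. Starting at the phase of user 1, give each matching of weight $\lambda$ the next $\lfloor\lambda F\rfloor$ positions. Let $I_e$ consist of the positions that lie outside all blocks and whose matching contains $e$. Users that hold the true table obtain the same sets, and
$$FP_e-\kappa^8\le|I_e|\le FP_e.\tag{3}$$

Link $e$ is **heavy** if $P_e\hat q_e\ge\epsilon$, and **light** otherwise. For a heavy link, split $I_e$ in cyclic order into $\kappa^2$ **pieces** whose sizes differ by at most one. By (3), each piece has at least $\kappa^8/(2\hat q_e)\ge g$ positions.

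Each link of a user is **enabled** or **disabled**. An enabled link is **on** or **off**, and a disabled link is off. A user's **age** is the number of cycles it has finished since it last completed a round (step 8 below). Its link $e$ is **expired** if the age exceeds $2\kappa^9/\hat q_e$.

### B. Signaling

Encode a table by bits $W[1],\dots,W[\kappa]$, with separate bits for each row. Decode unused strings as a fixed table.

For every $r\ge1$, there are $r$ integers in $[0,8r^2]$ whose nonzero differences are all distinct [13]. Take such a set $G$ with $r=n^2m(2\kappa+1)\kappa$. Then $G\subset[0,g)$, and since $F\ge2g$,
$$|(\theta+G)\cap(\theta'+G)|\le1\quad\text{for distinct }\theta,\theta'\in\mathbb Z_F.\tag{4}$$
Partition $G$ into **cells** $G(i,l,j,\sigma)$ of size $\kappa$. Here $i$ is a writer, $l$ is the owner of a block, $j$ is a channel, and $\sigma\in([\kappa]\times\{0,1\})\cup\{\text{idle}\}$.

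In every cycle, user $i$ with table $W$ **writes** the cells $G(i,l,j,(b,W[b]))$ for all $l,j,b$. If it has no enabled link, it also writes the cells $G(i,l,j,\text{idle})$. To write a cell, it sends one **mark** for each element $z$. A mark is a transmission on channel $j$ at position $z$ plus the phase that its table gives to $l$. The marks of a cell alternate between the first and the second frame, in increasing order of $z$.

The writer's marked positions are **reserved**: it sends nothing else there in either frame. If two of its marks share a position, it sends only one of them.

To **test** position $x$ on channel $j$, a user transmits there in both frames of a cycle. It keeps a **score** in $\{0,\dots,\kappa\}$ for each pair $(x,j)$. A success in the second frame resets the score to zero. A success in the first frame only adds one, up to $\kappa$. A cell with channel $j$ is **lit at $\theta$** if more than $3n^2$ of its elements $z$ have score $\kappa$ at $(\theta+z,j)$.

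For $i\ne k$, **hint $(i,j)$** of user $k$ is the table whose bit $b$ equals 1 exactly when $G(i,k,j,(b,1))$ is lit at $\theta_k$. Hint $(k,j)$ is the user's own table.

### C. Estimation

For each of its links $e$, a user keeps a virtual queue $Q_e\in[0,4C)$, a number $R_e\ge0$, and a record of its data transmissions and probes on $e$ (steps 2 and 4 below). For a finished cycle, let $D_e$ be the number of successful data transmissions on $e$. Let $N_e=2F$ if $e$ was expired in that cycle, and $N_e=2FP_e$ otherwise. The user sets
$$Q_e\leftarrow Q_e+\hat q_eN_e-D_e,\qquad R_e\leftarrow R_e+N_e,$$
and resets both to zero if $Q_e\le0$. It then applies the first applicable rule below, if any.

- **Raise.** Set $\hat q_e=1$ if the record shows either of the following:
  - at least $3\kappa$ successful probes in the last $\lfloor\kappa/\hat q_e\rfloor$ cycles;
  - more than $\hat q_er+\sqrt{\kappa r}$ successes in the last $r$ data transmissions, for some $r$.
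- **Lower.** If $Q_e\ge4C$, replace $\hat q_e$ by the least allowed value that is at least $\hat q_e-2C/R_e$, with $2C/0=\infty$.

Applying either rule is an **update**. It clears $Q_e$, $R_e$ and the record.

### D. The algorithm and its performance

**Algorithm 1: Distributed Adaptive MAC (user $k$)**

*At the start of each cycle:*

1. Disable each own link that is light or expired.
2. Toss a coin with heads probability $1/\kappa$. On tails, go to step 3. On heads, turn on all enabled links, draw a uniform channel $j$, and do one of the following.
   - If the alarm is running, **sweep** with probability $1/\Lambda$: disable all own links and test every unreserved position on $j$.
   - If there is no sweep, **probe**: draw a position $y$, and test it on $j$ unless it is reserved. With probability $1/2$, $y$ is uniform. Otherwise the probe is *aimed*: draw $(i,l,z)$ uniformly from $[n]\times[n]\times G$, and let $y$ be $z$ plus the phase that hint $(i,j)$ gives to $l$.
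3. Without a shared clock, **pause** each own link with $\hat q_e\le1/\Lambda$ independently with probability $1/\Lambda$. A pause turns the link off.
4. Send the marks. On each link $e$ that is on, send **data** in both frames at the positions $I_e\setminus\{y\}$, where $y$ is the latest probe position.

*At the end of each cycle:*

5. Revise the scores. Disable each link that was on and had a piece with no data success in one of the two frames.
6. A probe is *successful* if either of its transmissions succeeds. After a successful probe, add one to a counter $u$. If this leaves $u\ge\kappa^9$, restart the **alarm**, which runs for $\kappa^9\Lambda^2$ cycles.
7. Apply the estimation rules.
8. Look for a channel $j$ and a table $W$ whose row $k$ is the user's current row, such that the following hold for each $i\ne k$ at the phase that $W$ gives to $i$:
   - $G(i,i,j,(b,W[b]))$ is lit for every bit $b$ of row $i$;
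   - either the same is true for all $b\in[\kappa]$, or $G(i,i,j,\text{idle})$ is lit.

   If there is such a pair, **complete a round**: adopt one such $W$, set all scores, $u$ and the age to zero, and enable all own heavy links.
9. If the table changed in step 7 or 8, turn off all own links.

A state is any assignment of values, within their ranges, to the variables above. This includes the slot counter and the remaining alarm time.

**Theorem 1.** *Assume A1 and A2. Let $H\le T$, and let $\boldsymbol q$ be fixed on slots $T_0,\dots,T_0+H-1$. For any states at time $T_0$, Algorithm 1 satisfies*
$$H\left[\phi^{\rm opt}-\phi\left(\frac1H\sum_{t=T_0}^{T_0+H-1}\boldsymbol X(t)\right)\right]\le\begin{cases}B\kappa^{43}T^{3/5}&\text{without a shared clock},\\ B\kappa^{43}T^{1/2}&\text{with a shared clock},\end{cases}$$
*both in expectation and with probability at least $1-1/T$. In particular, $\mathrm{Gap}(T)$ is at most $B\kappa^{43}T^{-2/5}$ and $B\kappa^{43}T^{-1/2}$, respectively.*

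The rest of this section proves Theorem 1.

### E. Preliminary lemmas

Let $\mu_k=\max_jq_{k,j}$, and let $(k^*,j^*)$ be a link of the largest quality $\mu$. The bracket in Theorem 1 is at most $nB\mu$. We may therefore assume $\mu>0$ and, without a shared clock, $\mu\ge\Lambda^{-2}$.

Let **time 0** be the instant $2F$ slots into the window. Every cycle that meets a later slot was planned by steps 1–4. We assume nothing else about the past.

**Lemma 1.** *The plan of any table satisfies*
$$\phi^{\rm opt}\le\phi(\boldsymbol x(\hat{\boldsymbol q},\boldsymbol P))+B\beta nm+B\sum_e\big[q_e-\hat q_e-\beta/P_e\big]_+ .$$

*Proof.* Let $\boldsymbol P^*$ attain $\phi^{\rm opt}$. Compare $\boldsymbol P$ with $\boldsymbol P+\lambda(\boldsymbol P^*-\boldsymbol P)$ in (2), use concavity, and let $\lambda\downarrow0$. This gives
$$\phi(\boldsymbol x(\hat{\boldsymbol q},\boldsymbol P^*))-\phi(\boldsymbol x(\hat{\boldsymbol q},\boldsymbol P))\le B\beta\sum_e(1-P^*_e/P_e).$$
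By A1, $\phi^{\rm opt}\le\phi(\boldsymbol x(\hat{\boldsymbol q},\boldsymbol P^*))+B\sum_eP_e^*[q_e-\hat q_e]_+$. Add the two inequalities and use $0\le P_e^*\le1$. ∎

We regard all random draws of Algorithm 1 as made in every cycle, whether or not they are used. Divide the time after time 0 into **chunks** of $10F$ slots. Each user starts five cycles in a chunk.

A chunk is *solo* for one of these cycles if that cycle's toss is heads and all other tosses in the chunk are tails. This has probability at least $1/(2\kappa)$. If the cycle is its user's second or fourth, then the other users send only marks and data during it.

We use the following events, with one copy per chunk. Each has conditional probability at least the stated $\pi$, given the history before the chunk.

- **(a)** Fix $e=(k,j)$, a triple $(i,l,z)$ and $f\in\{1,2\}$. The chunk is solo for the second cycle of $k$. In that cycle, $k$ draws channel $j$, no sweep, and the aimed probe $(i,l,z)$. Also $S_e=1$ at position $\theta_l+z$ of frame $f$. Here $\pi=\kappa^{-7}q_e$.
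- **(b)** Fix $e=(k,j)$ and a position $x$. The chunk is solo for the second cycle of $k$, in which $k$ draws channel $j$ and a sweep. Also $S_e=1$ at position $x$ of the first frame. Here $\pi=\kappa^{-7}q_e/\Lambda$.
- **(c)** Fix $e=(l,j)$. The first toss of $l$ is heads, and $e$ draws no pause. The second toss of $k^*$ is heads, with channel $j$ and a sweep. Here $\pi=\kappa^{-3}/\Lambda$.
- **(d)** This event is defined in the proof of Lemma 5. It has $\pi=\kappa^{-7}\mu/\Lambda$.

**Lemma 2.** *With probability at least $1-1/T$, the following hold from time 0 to the end of the window.*

- **E1.** *Any $\kappa^2$ consecutive tosses of a user include heads. In $w$ consecutive cycles, a link is paused at most $2w/\Lambda+\kappa$ times. In a run of cycles of which $w$ begin with its alarm running, a user sweeps at most $2w/(\kappa\Lambda)+\kappa$ times.*
- **E2.** *In $w$ consecutive cycles, user $k$ has at most $4\mu_kw/\kappa+\kappa$ successful probes, and at most $4q_ew/\kappa+\kappa$ on link $e$.*
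- **E3.** *The number of successes in any $r$ consecutive collision-free data transmissions on $e$ is within $\sqrt{\kappa r}$ of $q_er$. It is positive if $q_er\ge\kappa$.*
- **E4.** *If a score at $(x,j)$ climbs from 0 to $\kappa$ in cycles begun after time 0, then another user sent a mark at position $x$ during the climb.*
- **E5.** *For each event in (a)–(d), any interval of $w\ge100\kappa/\pi$ cycles contains at least $\pi w/20\ge5\kappa$ chunks in which that event occurs.*

*Proof.* See the Appendix. ∎

From now on we work on this event, and all arguments are deterministic.

### F. Analysis of the algorithm: reaching agreement

Regard time 0 as an update. At any instant, order the updates before the round completions. An **incident** is an update, or one of a user's first two completions after an update. Incidents divide time into **periods**.

A slot is **safe** if every user with an enabled link holds the true table. It is **calm** if it is safe and some user holds the true table.

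**Lemma 3.**

1. *Consider a round of user $k$ that begins with a completion after time 0. If $G(i,i,j,\sigma)$, with $i\ne k$, is lit at $\theta$ in this round, then $\theta=\theta_i$ and user $i$ wrote that cell during the round.*
2. *Within a period, all tables are constant, and only users with the true table complete rounds. Hence safety and calmness, once reached, last until the period ends.*

*Proof.* We prove part 1 by induction on time. If it has held so far, then every completion after time 0, except the first one of each user, has adopted the true phases. So at most $2n^2+n\le3n^2$ phases have appeared in tables since time 0.

By (4), the lit cell has an element $z$ with score $\kappa$ such that $\theta+z\notin\theta'+G$ for every such phase $\theta'\ne\theta$. By E4, position $\theta+z$ carried a mark during the round. That mark must come from the element $z$ and the phase $\theta$. Only user $i$ writes this cell, and it does so at $\theta_i$.

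For part 2, a user's second completion after the latest update ends a round during which each user's own row was constant. By part 1 and step 8, it adopts the true table. So do its later completions, until the next update. Finally, links are enabled only at completions. ∎

**Lemma 4.** *Let $e=(k,j)$ have $q_e>0$, and consider an interval inside a period.*

1. *Suppose the interval is safe, or the clock is shared. Then any $w\ge100\kappa^8/q_e$ cycles of it contain at least $\kappa^{-7}q_ew/20$ successful probes on $e$.*
2. *Suppose the interval is safe, $k$ completes no round in it, and some user's table has the true phases. Then it is shorter than $300\kappa^8/q_e$ cycles.*
3. *Suppose the interval is safe, $k$ completes no round in it, and the alarm of $k$ runs throughout. Then it is shorter than $200\kappa^8\Lambda/q_e$ cycles.*

*Proof.* In each case, no data is sent in the true blocks. Call a position $\theta_l+z$ *private* if it lies in no set $\theta'+G$, where $\theta'\ne\theta_l$ is a phase in a current table. By (4), at most $n^2$ positions of a cell are not private. A private position can carry only the mark of its own cell.

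*Part 1.* Take a private position $\theta_k+z$ in a cell $G(k,k,j,(1,v))$ that $k$ does not write. Each occurrence of event (a) with the triple $(k,k,z)$ and $f=1$ is a successful probe. Apply E5.

For the other parts, consider a cell with channel $j$ that a user $i\ne k$ writes throughout the interval, at the true phase of its block. Group its elements into consecutive pairs. All but two of the pairs are separated by neither $\theta_i$ nor $\theta_k$. In each such pair, exactly one mark falls in the second frame of $k$. So at least $\kappa/2-3-n^2>3n^2$ private positions are marked in the second frame of $k$.

The scores of these positions are never reset. Each score rises, unless it is already $\kappa$, whenever $k$ tests the position in the second cycle of a chunk that is solo for that cycle and $S_e=1$ in the first frame. Thus $\kappa$ such tests of each position light the cell.

The interval is safe, so each $i\ne k$ writes in its own block, throughout, either the whole true table or its true row and the idle cell. Once these cells are lit, $k$ completes a round.

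*Part 3.* Event (b) and E5 supply the required tests within $100\kappa^8\Lambda/q_e$ cycles.

*Part 2.* Let user $i$ have the true phases. If $i\ne k$, it writes its table in the true block of $k$. Apply E5 to events (a) with triples $(k,k,z)$ for $100\kappa^8/q_e$ cycles. Every cell $G(i,k,j,(b,1))$ that $i$ writes becomes lit. In every such cell that $i$ does not write, each private score is reset by the event with $f=2$, and by E4 it does not return to $\kappa$.

From then on, hint $(i,j)$ is the table of $i$. If $i=k$, this holds from the start. Events (a) with triples $(i,l,z)$ now supply the required tests within another $100\kappa^8/q_e$ cycles. ∎

The next lemma handles the blocking described in Section III.

**Lemma 5.** *Suppose the clock is not shared. Consider an interval of $w\ge100\kappa^8\Lambda/\mu$ cycles inside a period. Suppose that no round is completed in it and that every enabled link has $\hat q_e\le1/\Lambda$. Then $k^*$ has at least $\kappa^{-7}\mu w/(20\Lambda)-nm$ successful probes in it.*

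*Proof.* At the start of a chunk, consider the links on channel $j^*$ that are on and belong to users other than $k^*$. Let $e=(l,j^*)$ have the largest set $J$ of data positions, and let $U$ be the union of the data positions of the others. If there are no such links, both sets are empty. Define a set $Z$ in three cases.

1. If $|J|\le F/(2n)$, let $Z$ be the complement of $J\cup U$. Then $|Z|\ge F/2$.
2. Otherwise, if some piece of $e$ lies inside $U$, let $Z=\mathbb Z_F$.
3. Otherwise let $Z=J\setminus U$. The set $U$ is a union of at most $n(nm+n+2)$ arcs, so it has at most $\kappa^2/8$ endpoints. Every piece has a position outside $U$, so at least $7/8$ of the pieces avoid $U$ entirely. Hence $|Z|\ge|J|/2\ge F/(4n)$.

Under the current tables, at most $g$ positions can carry marks. Remove them from $Z$, which leaves at least $F/(8n)$ positions.

Event (d) consists of the following requirements.

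- The chunk is solo for the fourth cycle of $k^*$.
- In that cycle, $k^*$ draws channel $j^*$, no sweep, and a uniform probe position that lies in $Z$. The link state in the first slot of the probe is 1.
- Link $e$, if it exists, draws a pause in the third cycle of $l$. No other pause is drawn.

Its conditional probability is at least $\mu/(128\kappa nm\Lambda)\ge\kappa^{-7}\mu/\Lambda$.

Suppose (d) occurs and no link is disabled in the chunk. Then the other users' data positions do not change until $e$ is paused. Case 2 is impossible, because step 5 would disable $e$. In the other cases, $e$ stays off after its pause, and the probe succeeds. No link is enabled during the interval, so at most $nm$ chunks contain a disabling. Apply E5. ∎

**Lemma 6.** *In each period, all slots after the first $\kappa^{18}\Lambda/\mu$ cycles are calm.*

*Proof.* Let $\tau=\kappa^{17}\Lambda/\mu$.

**Claim.** Any $\tau$ cycles inside a period contain a completion by some user.

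Suppose not. We derive a contradiction in three steps.

*The alarm of $k^*$ starts.* With a shared clock, Lemma 4-1 gives $k^*$ at least $\kappa^9$ successful probes within $\tau/3$ cycles. Without one, every link with $\hat q_e>1/\Lambda$ has expired and been disabled after $2\kappa^9\Lambda+2$ cycles. Lemma 5 then gives at least $\kappa^{10}/60-nm\ge\kappa^9$ successful probes in the next $\tau/3$ cycles. In both cases, the alarm is restarted within $\tau/2$ cycles, and every later successful probe restarts it again.

*The system becomes safe.* Let $e=(l,j)$ be an enabled link of a user with a wrong table. By E5, event (c) for $e$ occurs within the next $100\kappa^4\Lambda$ cycles, while the alarm is running. If $l=k^*$, the sweep disables $e$.

Otherwise, unless it has already been disabled, $e$ is on during the sweep, which covers a whole frame of $l$. The sweep omits only reserved positions. These lie in $n$ arcs of length $g$, and so meet at most $2n<\kappa^2$ pieces. Some piece is therefore entirely blocked, and step 5 disables $e$. By Lemma 3, it stays disabled.

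*User $k^*$ completes a round.* With a shared clock, Lemma 4-2 applies. Without one, Lemma 4-1 gives a successful probe every $100\kappa^8/\mu\le100\kappa^8\Lambda^2$ cycles. The alarm therefore keeps running, and Lemma 4-3 applies. The three steps take fewer than $\tau$ cycles, which proves the claim.

Within $(n+1)\tau\le\kappa^{18}\Lambda/\mu$ cycles, some user thus completes two rounds inside the period. By Lemma 3, it holds the true table. Let $i$ be a user with a wrong table. During the second round, $i$ does not write every cell of the true table. By step 8 and Lemma 3, it wrote its idle cell during that round. So it had no enabled link, and it cannot enable one in this period. The system is calm. ∎

Lemmas 7–9 concern the time from time 0 until the window ends, or until the first instant at which the number of updates after time 0 exceeds $\kappa$, whichever is earlier. Lemma 10 shows that the second possibility never occurs. This time contains at most $(\kappa+1)(2n+1)\le\kappa^2$ periods.

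A slot is **quiet** if it is calm and no sweep is in progress. A **quiet stretch** is a maximal run of quiet slots within a period. Put $K=2\kappa^{20}\Lambda$.

**Lemma 7.** *There are at most $K$ quiet stretches. The slots that are not quiet amount to at most $K/\mu$ cycles.*

*Proof.* Consider the calm part of a period, and a user $k$. If $\mu_k=0$, its alarm is never restarted. Otherwise, by Lemma 4-2, it completes a round at least every $\kappa^9/\mu_k$ cycles. By E2, any $\kappa^9/\mu_k+2$ cycles contain at most $5\kappa^8$ of its successful probes. So its alarm is restarted at most $5\kappa^8$ times up to its first completion, and never afterwards.

The alarm therefore runs for at most $6\kappa^{17}\Lambda^2$ cycles of the calm part. By E1, at most $\kappa^{17}\Lambda$ sweeps of $k$ meet that part. Over all users and periods, at most $\kappa^{20}\Lambda$ sweeps meet calm slots. Each lasts one cycle and adds at most one stretch. By Lemma 6, the slots that are not calm amount to at most $\kappa^{20}\Lambda/\mu$ cycles. ∎

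### G. Analysis of the algorithm: the estimates

A cycle of user $k$ is **regular** if it lies in a quiet stretch and begins at least $2\kappa^9/\mu_k$ cycles after the stretch does. By Lemma 7, at most $3\kappa^9K/\mu_k$ cycles of $k$ are not regular.

**Lemma 8.** *In a regular cycle, user $k$ holds the true table. Let $e$ be one of its links with $q_e\ge\hat q_e/2$. Then $e$ is not expired. If $e$ is heavy, it is on unless it was paused in this cycle or one of the previous $\kappa^2-1$. When it is on, all but at most $2g$ positions of $I_e$ carry collision-free data in each frame.*

*Proof.* By Lemmas 3 and 4-2, user $k$ completes a round with the true table at least every $\kappa^9/\mu_k\le2\kappa^9/\hat q_e$ cycles of the stretch. So $e$ is not expired after the first completion, which enables it if it is heavy.

In quiet slots, data transmissions do not collide with each other. Marks, probes and the omitted position $y$ affect at most $g+2n+1\le2g$ positions in a frame. Each piece therefore has at least $\kappa^8/(4\hat q_e)\ge\kappa/q_e$ collision-free transmissions in each frame. By E3, step 5 does not disable $e$. By E1, any $\kappa^2$ consecutive cycles include a toss that turns it on. ∎

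**Lemma 9.** *Consider consecutive cycles, begun after time 0, in which $\hat q_e$ is constant. Then $\sum(D_e-q_eN_e)\le C$. If $q_e\ge\hat q_e/2$, then also $\sum(\rho N_e-D_e)\le C$, where $\rho=\min\{q_e,\hat q_e\}$.*

*Proof.* Let $N'_e\le N_e$ be the number of collision-free data transmissions on $e$ in a cycle. By E3, $|\sum(D_e-q_eN_e')|\le\sqrt{\kappa T}\le\epsilon T$. This proves the first bound.

For the second, we bound $\sum\rho(N_e-N'_e)$ in four parts, using Lemma 8 and (1). Let $k$ be the owner of $e$.

- Cycles that are not regular contribute at most $2F\mu_k\cdot3\kappa^9K/\mu_k\le24\kappa^{39}\epsilon T$.
- Regular cycles in which $e$ is light contribute at most $2F\epsilon$ each, hence at most $\epsilon T$.
- Regular cycles in which $e$ is heavy and off occur only without a shared clock, and only if $\rho\le1/\Lambda$. By E1, there are at most $\kappa^2(T/(F\Lambda)+\kappa)$ of them. Each contributes at most $2F/\Lambda$, for a total of at most $\kappa^{11}\epsilon T$.
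- Each remaining cycle contributes at most $2\kappa^8+4g$ by (3), for a total of at most $\epsilon T$.

These terms and the sampling error add up to less than $C$. ∎

**Lemma 10.** *At most $\kappa/2$ updates occur in the window after time 0.*

*Proof.* Fix a link $e$, and consider its updates up to and including the stopping instant defined before Lemma 7. The first one may be caused by the initial state. It clears the link's variables, so the later ones use only cycles begun after time 0. We consider those.

If $\hat q_e\ge q_e$, then E2 and E3 exclude both conditions for raising $\hat q_e$.

Suppose $\hat q_e$ is lowered. Then $Q_e=\sum(\hat q_eN_e-D_e)$ and $R_e=\sum N_e\le T$, where the sums run over the cycles since these variables were last reset. Also $4C\le Q_e\le4C+2F\le5C$. We claim that
$$2C/R_e\le\hat q_e-q_e\le6C/R_e.\tag{5}$$
The upper bound follows from the first part of Lemma 9. If $q_e<\hat q_e/2$, the lower bound follows from $\hat q_eR_e\ge Q_e\ge4C$. If $q_e\ge\hat q_e/2$, the second part of Lemma 9 gives $(\hat q_e-\rho)R_e\ge3C$. This forces $\rho=q_e$ and proves (5).

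The estimate falls by an amount between $C/R_e$ and $2C/R_e$. By (5), it remains at least $q_e$, and its error shrinks by a factor of $5/6$ or better. The error before each lowering is at least $1/T$.

After its first update, the link therefore has at most one raise and at most $6\ln T+1$ lowerings. The total over all links is at most $nm(6\ln T+3)\le\kappa/2$. So the count never exceeds $\kappa$, and the stopping instant is the end of the window. ∎

Let $\hat{\boldsymbol q}(t)$ and $\boldsymbol P(t)$ be the estimates and the plan of the true table in slot $t$. In the next two lemmas, sums over $t$ run from time 0 to the end of the window.

**Lemma 11.** $\sum_t\sum_e\big[q_e-\hat q_e(t)-\beta/P_e(t)\big]_+\le\kappa^{41}\epsilon T$.

*Proof.* Fix $e=(k,j)$. Each term is at most $\mu$, so the slots that are not quiet contribute at most $2FK$. Consider a quiet stretch in which $\Delta=q_e-\hat q_e>\beta/P_e$. We show that it lasts at most $\kappa^{10}/\Delta$ cycles, because otherwise $\hat q_e$ would be raised inside it.

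*Case 1: $e$ is light.* Then $\hat q_e<\epsilon/P_e<q_e/\kappa^8$. Lemma 4-1 gives $5\kappa$ successful probes on $e$ within $100\kappa^8/q_e$ cycles. These all fall within $\lfloor\kappa/\hat q_e\rfloor$ cycles of $k$, which triggers a raise.

*Case 2: $e$ is heavy.* Regular cycles begin within $2\kappa^9/\Delta+1$ cycles. Take the first $w=\lceil\kappa^9/\Delta\rceil$ of them. By Lemma 8 and E1, the link is off in at most $\kappa^2(4w/\Lambda+\kappa)\le w/2$ of these. In each of the others, it makes at least $FP_e\ge\kappa^{18}/\Delta$ data transmissions, of which at most $4g$ collide.

So it makes $r>16\kappa/\Delta^2$ transmissions, and at most $\Delta r/2$ of them collide. By E3, the number of successes is at least
$$q_er-\Delta r/2-\sqrt{\kappa r}>\hat q_er+\sqrt{\kappa r},$$
which triggers a raise.

Each stretch thus contributes at most $2F\kappa^{10}$. The total for $e$ is at most $4\kappa^{10}FK\le16\kappa^{40}\epsilon T$. Sum over the $nm$ links. ∎

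**Lemma 12.** $\sum_i\Big[\sum_t\big(x_i(\hat{\boldsymbol q}(t),\boldsymbol P(t))-X_i(t)\big)\Big]_+\le3\kappa C$.

*Proof.* Fix $e=(k,j)$, and let $\nu_e$ be its number of updates. The queue $Q_e$ is at most $5C$, so an update removes at most $5C$ from it. The other resets do not decrease it. Over the complete cycles of $k$, we therefore have
$$\sum(\hat q_eN_e-D_e)\le5C(\nu_e+1).$$

In a cycle in which $e$ is expired, or in which $k$ holds the true table throughout, we have $\sum_t\hat q_e(t)P_e(t)\le\hat q_eN_e$. Every other cycle either contains an update or comes before the second completion of $k$ after the latest update. At most $2\kappa^9/\hat q_e+1$ cycles of a round have $e$ unexpired. So the other cycles contribute at most $2F(4\kappa^9+3)$ per update to $\sum_t\hat q_e(t)P_e(t)$.

Together with the partial cycles at the two ends, this is at most $C$. The sum over all links is at most $5C\kappa/2+6Cnm\le3\kappa C$. ∎

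*Proof of Theorem 1.* Put $\hat{\boldsymbol x}(t)=\boldsymbol x(\hat{\boldsymbol q}(t),\boldsymbol P(t))$ after time 0, and $\hat{\boldsymbol x}(t)=\boldsymbol 0$ before it. The sums below run over the whole window. Lemmas 1 and 11 give
$$H\phi^{\rm opt}\le\sum_t\phi(\hat{\boldsymbol x}(t))+B\big(2Fn+\beta nmT+\kappa^{41}\epsilon T\big).$$
Concavity, A1 and Lemma 12 give
$$\sum_t\phi(\hat{\boldsymbol x}(t))\le H\phi\Big(\frac1H\sum_t\hat{\boldsymbol x}(t)\Big)\le H\phi\Big(\frac1H\sum_t\boldsymbol X(t)\Big)+3B\kappa C .$$
So on the event of Lemma 2, the left side of the inequality in Theorem 1 is at most $5B\kappa^{41}\epsilon T$. The complementary event adds at most $nB$ to its expectation.

Finally, $\epsilon T=\sqrt{\Lambda T}$. This is at most $\sqrt2\kappa^{3/2}T^{3/5}$ without a shared clock, and equals $\kappa^{3/2}T^{1/2}$ with one. The bounds on $\mathrm{Gap}(T)$ follow by taking $H=T$ and using Jensen's inequality. ∎

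## V. Lower Bounds

Let $n\ge2$ and $\phi(\boldsymbol x)=\sum_ix_i$. If only the links $(1,1)$ and $(2,1)$ can succeed, even a controller faces a two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt T)$ [18]. So the exponent $1/2$ in Theorem 1 is optimal. We now show the same for $2/5$.

**Theorem 2.** *Let $n\ge2$, $m\ge1$ and $\phi(\boldsymbol x)=\sum_ix_i$. Without a shared clock, every protocol has $\mathrm{Gap}(T)\ge T^{-2/5}/16$. This holds with no limit on the users' memory or computation.*

*Proof.* Suppose $\mathrm{Gap}(T)\le\alpha$, where $\alpha=T^{-2/5}/16$. Put $\delta=\sqrt\alpha\le1/4$ and $h=\lceil T^{3/5}\rceil\le T$. Then $h\alpha^{3/2}\le1/32$. All links other than $(1,1)$ and $(2,1)$ have quality zero throughout the proof.

*A reference run.* Run the protocol for $3T$ slots from any fixed states, with $(q_{1,1},q_{2,1})=(0,\delta)$. Let $a_t$ indicate that user 1 transmits on channel 1 in slot $t$. Let $b_t$ indicate that user 2 does not transmit on channel 1.

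User 1 sees only failures, so $(a_t)$ depends only on its own randomness. It has the same law when the two qualities are $(0,1)$. In that system, each slot with $a_t=1$ loses one unit of throughput. In the reference run, each slot with $b_t=1$ loses $\delta$ in expectation. Hence, over any $T$ consecutive slots,
$$\mathbb E\Big\{\sum a_t\Big\}\le\alpha T,\qquad \mathbb E\Big\{\sum b_t\Big\}\le\alpha T/\delta.\tag{6}$$

*A run in which user 1 has skipped ahead.* Independently of the reference run and of each other, draw $v$ uniformly from $\{0,\dots,T-1\}$ and $v'$ uniformly from $\{T,\dots,2T-1\}$. Start user 1 in its reference state after slot $v'$. Start every other user in its reference state after slot $v$. Let the two qualities be $(1,\delta)$, so that $\phi^{\rm opt}=1$.

Couple this run to the reference run as follows. User 1 reuses its randomness after slot $v'$. The other users, and link $(2,1)$, reuse their randomness after slot $v$. This randomness is independent of the starting states, because $v'>v$ and the reference state of user 1 depends only on its own randomness.

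Every user repeats its reference behavior for $h$ slots, and user 1 never succeeds, unless one of the following occurs for some $t\in[h]$:

1. $S_{2,1}(v+t)=1$, and $a_{v+t}=1$ or $a_{v'+t}=1$;
2. $a_{v'+t}=b_{v+t}=1$.

Indeed, without the first event, user 2 gets the same feedback in both runs. Without the second, every transmission of user 1 on channel 1 collides. The remaining users see only failures in both runs.

The link states are independent of $(a_t)$. By (6), the first event has probability at most $2h\delta\alpha\le1/16$.

For the second event, let $A=\sum_{t=T+1}^{3T}a_t$ and $A'=\sum_{t=1}^{2T}b_t$. Given the reference run, its probability is at most
$$\min\{1,hAA'/T^2\}\le\sqrt{hAA'}/T.$$
By the Cauchy–Schwarz inequality and (6), its unconditional probability is at most $2\sqrt{h\alpha^2/\delta}\le2/\sqrt{32}$.

The two probabilities sum to less than $1/2$. So the expected throughput in each of the first $h$ slots is at most $\delta+1/2\le3/4$. The throughput never exceeds 1. For some starting states, the gap is therefore at least $h/(4T)\ge T^{-2/5}/4>\alpha$, a contradiction. ∎

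## VI. Conclusions

We determined the optimal exponent for recovery from arbitrary states when users see only their own successes. Under A1 and A2, in the worst case over utilities, it is $1/2$ with a shared clock and $2/5$ without one. The difference comes from a weak link that blocks a strong one, where neither user can notice the conflict quickly.

The powers of $\kappa$ were chosen to make the proof easy to check, and we make no claim that Algorithm 1 is practical or computationally efficient. The right dependence on $n$ and $m$ remains open. So does the rate when users may be switched off for a whole window.

## Appendix: Proof of Lemma 2

Let $\xi_1,\xi_2,\dots$ be at most $T$ adapted indicators with conditional means $\pi_1,\pi_2,\dots$. Both
$$\exp\sum(\xi_a-2\pi_a)\qquad\text{and}\qquad\exp\sum(\pi_a/2-\xi_a)$$
are supermartingales. By Markov's inequality and a union bound, with probability at least $1-2T^2e^{-\kappa}$, every interval of indices satisfies
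$$\tfrac12\sum\pi_a-\kappa\le\sum\xi_a\le2\sum\pi_a+\kappa.\tag{7}$$

**E1 and E2.** A given run of $\kappa^2$ tosses is all tails with probability at most $e^{-\kappa}$. The other statements follow from (7). For E2, a cycle has a successful probe with conditional probability at most $2\mu_k/\kappa$, and has one on link $e$ with conditional probability at most $2q_e/\kappa$.

**E3.** The actions in a slot are independent of that slot's link states. So the outcomes of successive collision-free data transmissions on $e$ are independent Bernoulli$(q_e)$ variables. Apply Hoeffding's inequality and $(1-q_e)^r\le e^{-q_er}$.

**E4.** Fix a link $e=(k,j)$ with $q_e>0$ and a position $x$. Consider a test in slots $t-F$ and $t$ such that no other user transmits on $j$ in slot $t-F$. Only these tests can raise the score. Define two events:

- $\mathcal U$: $S_e(t-F)=1$.
- $\mathcal V$: $S_e(t)=1$, and every other user that starts a cycle in slots $t-F+1,\dots,t$ tosses tails.

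Given the history and the actions in slot $t-F$, these events have fixed probabilities, equal to $q_e$ and at least $q_e/2$, respectively.

Apart from marks, a user's transmissions are identical in the two frames of a cycle. After tails, they are a subset of those of the previous cycle. This is because no link is turned on, $y$ is unchanged, and a change of table turns all links off. So on $\mathcal V$, any other transmission on $j$ in slot $t$ is a mark. Hence $\mathcal V$ implies that a mark is sent or the score is reset.

Now keep only the tests at which $\mathcal U\cup\mathcal V$ occurs. Given the earlier ones, each of them avoids $\mathcal V$ with probability at most $q_e/(q_e+q_e/2)=2/3$. A climb from 0 to $\kappa$ with no reset and no mark requires $\kappa$ consecutive such tests that avoid $\mathcal V$. This has probability at most $T(2/3)^\kappa$.

**E5.** An interval of $w\ge100\kappa/\pi$ cycles contains at least $w/6$ whole chunks. By (7), the event occurs in at least $\pi w/12-\kappa\ge\pi w/20$ of them.

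Since $n,m,g,F\le T$, we have used at most $T^{10}$ sequences. Their failure probabilities sum to at most $1/T$ when $c$ is large enough. ∎
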